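\documentclass[hidelinks,reqno]{amsart}
\usepackage{fullpage,amsmath,amsthm,amssymb,mathtools,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiter\paren{(}{)}
\DeclarePairedDelimiter\inprod{\langle}{\rangle}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\title{A short real-variable proof of Tan's energy minimization theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tan proved that, for a fixed radial distribution with finite $k$-th moment, the rotationally invariant probability measure on $\R^n$ minimizes the energy with kernel $\inprod{x,y}^k$. He also proved that, if the radial distribution is subexponential, no other measure is a minimizer for every $k$. We give a short self-contained proof of both statements that uses no Haar measure, moment growth estimates, analytic continuation or Fourier transform. The inequality is a classical sum of squares. Uniqueness comes from a cosine trick, which leads directly from polynomials to gaussian densities. We also include short derivations of the real and complex Welch bounds and of two theorems on distance energies on the sphere.
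\end{abstract}

\maketitle

\section{Introduction}

Let $\mu$ be a Borel probability measure on $\R^n$ with finite $k$-th moment, and consider its energy
\begin{equation}\label{energy}
I_k(\mu) := \int_{\R^n}\int_{\R^n}\inprod{x,y}^k\,d\mu(x)\,d\mu(y).
\end{equation}
The main theorem of Tan's paper \cite[Theorem 2.7]{Tan} compares $\mu$ with the rotationally invariant measure $\rho$ that has the same radial distribution. It says that $I_k(\mu)\geq I_k(\rho)$, and that a subexponential $\mu$ attaining equality for every $k$ is itself rotationally invariant. We prove this theorem under the same hypotheses, with Fubini's theorem and dominated convergence as the only tools beyond calculus and the definitions of basic probability.

The inequality follows by expanding $I_k(\mu-\rho)$, a standard device. Most of the work lies in uniqueness, where one must recover a measure from its moments. In \cite{Tan} this is done by quoting three results: a bound on the growth of moments, the passage from moments to the characteristic function, and the Fourier uniqueness theorem. We replace all three by one observation. The function $\cos(s\norm{x-a})$ is a \emph{bounded} power series in $x$, and its suitably scaled powers tend to a gaussian centered at $a$. Two subexponential measures with the same moments therefore give the same integral to every gaussian, and so they coincide.

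The theorem has two groups of applications in \cite{Tan}. One consists of the Welch bounds and their sharper form for real vectors. The other consists of the theorems of Bj\"orck and of Bilyk--Dai--Matzke on distance energies. We derive these as well, so that the reader can see that they need none of the omitted machinery.

Section 2 contains the complete proof of the theorem. Section 3 treats the Welch bounds, and Section 4 the distance energies. In Section 5, we compare the proof with earlier ones and say which of its ingredients are borrowed.

\section{Sums of squares and the cosine trick}

Throughout, $k$ is a positive integer and $\norm{\cdot}$ is the Euclidean norm. We use \eqref{energy} also for a finite signed measure $\nu$ with $\int\norm{x}^k\,d\abs{\nu}<\infty$. Multiplying out $(x_1y_1+\cdots+x_ny_n)^k$ and applying Fubini's theorem gives
\begin{equation}\label{squares}
I_k(\nu)=\sum_{i_1,\ldots,i_k=1}^n\paren*{\int x_{i_1}\cdots x_{i_k}\,d\nu(x)}^2.
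\end{equation}

\begin{definition}
A random vector $Y$ in $\R^n$ is \emph{rotationally invariant} if $QY\stackrel{d}{=}Y$ for each $Q\in O(n)$. If in addition $\norm{Y}\stackrel{d}{=}\norm{X}$, it is a \emph{rotational symmetrization} of $X$.
\end{definition}

\begin{lemma}[Energy gap]\label{lem:gap}
Suppose that $\E\norm{X}^k<\infty$ and that $Y$ is a rotational symmetrization of $X$. Let $\mu$ and $\rho$ be the laws of $X$ and $Y$. Then $I_k(\mu)-I_k(\rho)=I_k(\mu-\rho)$.
\end{lemma}

\begin{proof}
By rotational invariance, $U(x):=\E\inprod{x,Y}^k$ depends only on $\norm{x}$. Hence $\E U(X)=\E U(Y)=I_k(\rho)$, and
\[
I_k(\mu-\rho)=I_k(\mu)-2\,\E U(X)+I_k(\rho)=I_k(\mu)-I_k(\rho). \qedhere
\]
\end{proof}

For uniqueness we need a condition on the tails.

\begin{definition}
A random vector $X$ is \emph{subexponential} if $\E e^{\lambda\norm{X}}<\infty$ for some $\lambda>0$.
\end{definition}

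The definition in \cite{Tan} asks that the one-dimensional marginals have exponentially decaying tails. The two are equivalent, since $\abs{\inprod{X,v}}\leq\norm{X}\leq\sqrt n\max_i\abs{X_i}$ for every unit vector $v$.

\begin{lemma}[The cosine trick]\label{lem:cos}
Let $X$ and $Y$ be subexponential random vectors in $\R^n$ with $\E p(X)=\E p(Y)$ for every polynomial $p$. Then $X\stackrel{d}{=}Y$.
\end{lemma}

\begin{proof}
Let $\nu$ be the difference of the two laws, and choose $\varepsilon>0$ with $\int e^{2\varepsilon\norm{x}}\,d\abs{\nu}<\infty$. Fix $a\in\R^n$ and $0<s\leq\varepsilon$, and put
\[
c(x):=\cos\paren*{s\norm{x-a}}=\sum_{j=0}^\infty\frac{(-s^2)^j}{(2j)!}\norm{x-a}^{2j}.
\]
The partial sums $c_N$ of this series are polynomials in $x$, and $\abs{c_N(x)}\leq e^{\varepsilon\norm{x-a}}$. We claim that for each integer $m\geq0$,
\begin{equation}\label{claim}
\int p\,c^m\,d\nu=0\quad\text{for every polynomial }p.
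\end{equation}
For $m=0$ this is the hypothesis. If it holds for $m$, then
\[
\int p\,c^{m+1}\,d\nu=\lim_{N\to\infty}\int (p\,c_N)\,c^m\,d\nu=0
\]
by dominated convergence: since $\abs{c}\leq1$, the integrands are bounded by a fixed multiple of $e^{2\varepsilon\norm{x}}$.

Now let $t>0$, and use \eqref{claim} with $p=1$ and $s=t/\sqrt m$, which is allowed for all large $m$. As $m\to\infty$, we have $\cos^m(u/\sqrt m)=\paren*{1-u^2/(2m)+O(m^{-2})}^m\to e^{-u^2/2}$ for each real $u$. Bounded convergence gives
\[
\int e^{-t^2\norm{x-a}^2/2}\,d\nu(x)=0\quad\text{for all }a\in\R^n\text{ and }t>0.
\]
This says that $X+g/t$ and $Y+g/t$ have the same density, where $g$ is a standard gaussian vector independent of $X$ and $Y$. Letting $t\to\infty$ gives $X\stackrel{d}{=}Y$.
\end{proof}

The main theorem now follows.

\begin{theorem}[Tan \cite{Tan}]\label{thm:main}
Let $X$ be a random vector in $\R^n$ with rotational symmetrization $Y$, and let $X'$ and $Y'$ be independent copies of $X$ and $Y$.
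\begin{enumerate}
\item[a)] (Minimization) For each positive integer $k$ with $\E\norm{X}^k<\infty$,
\begin{equation}\label{min}
\E\inprod{X,X'}^k\geq\E\inprod{Y,Y'}^k.
\end{equation}
\item[b)] (Uniqueness) If $X$ is subexponential and \eqref{min} is an equality for every positive integer $k$, then $X$ is rotationally invariant.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:gap} and \eqref{squares},
\[
\E\inprod{X,X'}^k-\E\inprod{Y,Y'}^k=\sum_{i_1,\ldots,i_k=1}^n\paren*{\E X_{i_1}\cdots X_{i_k}-\E Y_{i_1}\cdots Y_{i_k}}^2,
\]
which proves a). In b), all these squares vanish, so $\E p(X)=\E p(Y)$ for every polynomial $p$. Since $\norm{Y}\stackrel{d}{=}\norm{X}$, the vector $Y$ is subexponential too, and Lemma \ref{lem:cos} gives $X\stackrel{d}{=}Y$.
\end{proof}

The applications concern the unit sphere, whose uniform probability measure we denote by $\sigma$.

\begin{corollary}\label{cor:sphere}
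Every Borel probability measure $\mu$ on $S^{n-1}$ satisfies $I_k(\mu)\geq I_k(\sigma)$ for all $k\geq1$. If equality holds for all $k$, odd as well as even, then $\mu=\sigma$. Moreover,
\[
I_{2k}(\sigma)=\frac{1\cdot3\cdots(2k-1)}{n(n+2)\cdots(n+2k-2)}.
\]
\end{corollary}

\begin{proof}
A random unit vector is subexponential, and $\theta\sim\sigma$ is a rotational symmetrization of it, so Theorem \ref{thm:main} applies. By invariance, $I_{2k}(\sigma)=\E\theta_1^{2k}$, which is the case $d=1$ of the standard formula below.
\end{proof}

\begin{lemma}[Spherical moments]\label{lem:moments}
If $\theta$ is uniform on $S^{n-1}$ and $1\leq d\leq n$, then
\[
\E\paren*{\theta_1^2+\cdots+\theta_d^2}^k=\frac{d(d+2)\cdots(d+2k-2)}{n(n+2)\cdots(n+2k-2)}.
\]
\end{lemma}

\begin{proof}
Write a standard gaussian vector as $g=\norm{g}\theta$, with independent factors, and let $S_d=g_1^2+\cdots+g_d^2$. The left side equals $\E S_d^k/\E S_n^k$. Differentiating $\E e^{tS_d}=(1-2t)^{-d/2}$ at $t=0$ gives $\E S_d^k=d(d+2)\cdots(d+2k-2)$.
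\end{proof}

\section{Applications to the Welch bounds}

In 1974, Welch \cite{Welch} bounded from below the average cross-correlation of a family of complex unit vectors. The sharper bound for real vectors goes back to Sidelnikov \cite{Sid}; see also Venkov \cite{Venkov}. As in \cite{Tan}, we obtain both by comparing the family with the uniform measure.

\begin{theorem}[Welch; Sidelnikov]
For unit vectors $z_1,\ldots,z_m$ and every positive integer $k$,
\[
\frac1{m^2}\sum_{i,j=1}^m\abs{\inprod{z_i,z_j}}^{2k}\geq
\begin{cases}
\dfrac{1\cdot3\cdots(2k-1)}{n(n+2)\cdots(n+2k-2)} & \text{if the vectors lie in }\R^n,\\[3ex]
\dbinom{n+k-1}{k}^{-1} & \text{if the vectors lie in }\C^n.
\end{cases}
\]
\end{theorem}

\begin{proof}
Let $\mu=\frac1m\sum_i\delta_{z_i}$. The real case is Corollary \ref{cor:sphere} with exponent $2k$.

In the complex case, let $\sigma$ be uniform on the unit sphere of $\C^n$, and let $W$ denote the energy with kernel $\abs{\inprod{x,y}}^{2k}$. This kernel is a sum of terms $f(x)\overline{f(y)}$, where $f(x)=x_{i_1}\cdots x_{i_k}\overline{x_{j_1}\cdots x_{j_k}}$. Thus $W(\mu-\sigma)\geq0$. By unitary invariance, $\int\abs{\inprod{x,y}}^{2k}\,d\sigma(y)$ takes the same value $w$ at every unit vector $x$, so $W(\mu-\sigma)=W(\mu)-w$. Finally, Lemma \ref{lem:moments}, in dimension $2n$ and with $d=2$, gives $w=\binom{n+k-1}{k}^{-1}$.
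\end{proof}

\section{Applications to distance energies on the sphere}

Bj\"orck \cite{Bjorck} found the measures on the sphere that maximize the mean of a power of the Euclidean distance. Bilyk, Dai and Matzke \cite{BD,BDM} did the same for the geodesic distance. We follow Tan's idea of expanding the kernel in powers of $\inprod{x,y}$. Substitution into the binomial series replaces his analysis of higher derivatives, and handles both distances together.

\begin{theorem}[Bj\"orck; Bilyk--Dai--Matzke]
Let $D$ be the Euclidean or the geodesic distance on $S^{n-1}$, $n\geq2$, and set $\beta_0=2$ or $\beta_0=1$ respectively. The Borel probability measures $\mu$ that maximize $\iint D(x,y)^\beta\,d\mu(x)\,d\mu(y)$ are the following.
\begin{enumerate}
\item[a)] For $0<\beta<\beta_0$: only $\sigma$.
\item[b)] For $\beta=\beta_0$: the measures with mean zero in the Euclidean case, and the centrally symmetric measures in the geodesic case.
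\item[c)] For $\beta>\beta_0$: the measures $\frac12(\delta_v+\delta_{-v})$ with $v\in S^{n-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $h(t)=t$ in the Euclidean case and $h(t)=\frac2\pi\arcsin t$ in the geodesic case. With $\alpha=\beta/\beta_0$, the energy is a positive constant times
\[
J_\alpha(\mu):=\iint\paren*{1-h(\inprod{x,y})}^\alpha\,d\mu(x)\,d\mu(y).
\]
The Taylor series $h(t)=\sum_k h_kt^k$ has only odd powers, with $h_k\geq0$ and $h_1>0$. Letting $t\uparrow1$ gives $\sum_k h_k=1$, so the series converges to $h$ uniformly on $[-1,1]$.

a) For $0<\alpha<1$, the binomial series reads $(1-u)^\alpha=1-\sum_{j\geq1}b_ju^j$ with every $b_j>0$. Letting $u\uparrow1$ gives $\sum_j b_j=1$, so this expansion also holds on $[-1,1]$. Substituting $u=h(t)$, we get $(1-h(t))^\alpha=1-\sum_{k\geq1}a_kt^k$, where $\sum_k a_k=1$ and $a_k\geq b_kh_1^k>0$. Hence
\[
J_\alpha(\sigma)-J_\alpha(\mu)=\sum_{k\geq1}a_k\paren*{I_k(\mu)-I_k(\sigma)},
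\]
which is positive for $\mu\neq\sigma$ by Corollary \ref{cor:sphere}.

b) By \eqref{squares}, $J_1(\mu)=1-\sum_k h_kI_k(\mu)\leq1$. Equality holds exactly when the moments of $\mu$ of order $k$ vanish for each $k$ with $h_k>0$. In the Euclidean case, this means that $\mu$ has mean zero. In the geodesic case, it means that all odd moments vanish, that is, that $\mu$ and its image under $x\mapsto-x$ have the same moments. By Lemma \ref{lem:cos}, this is equivalent to central symmetry.

c) Here we use the comparison argument of \cite{BDM}. Since $0\leq1-h\leq2$, for $\alpha>1$ we have $J_\alpha(\mu)\leq2^{\alpha-1}J_1(\mu)\leq2^{\alpha-1}$. Equality in the first step forces $y=\pm x$ for $\mu\times\mu$-almost every $(x,y)$, so $\mu=q\delta_v+(1-q)\delta_{-v}$ for some $v$ and $q$. For such a measure, $J_\alpha(\mu)=2^{\alpha+1}q(1-q)$, which equals $2^{\alpha-1}$ exactly when $q=\frac12$.
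\end{proof}

\section{Discussion}

The only earlier proof of the whole of Theorem \ref{thm:main} that I know is the one in \cite{Tan}, which is repeated by Tan and Vershynin \cite{TV}. For part a), it introduces eccentricity tensors and proves an orthogonality relation by means of a Haar-distributed orthogonal matrix. Our sum of squares is the squared norm of Tan's tensor, but to reach it we need only notice that $U$ is radial. I claim no new idea for this part. Tensor arguments for Sidelnikov's inequality go back to Goethals and Seidel \cite{GS}, and Neumaier and Seidel \cite{NS} extended the comparison with rotationally invariant moments to measures on $\R^n$. The identity in Lemma \ref{lem:gap} is familiar for measures of constant potential on compact spaces; see Bilyk, Matzke and Vlasiuk \cite[Section 3.2]{BMV}. A recent proof for unit vectors and even exponents, by Der\k{e}gowska and Lewandowska \cite{DL}, uses the Fischer inner product. It is longer, and yields a finer recursive inequality.

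The main simplification is in part b). The statement of Lemma \ref{lem:cos} is classical, and the route taken in \cite{Tan} is the textbook one \cite[Section 30]{Bill}. One bounds the moments and expands the characteristic function near the origin. The expansion need not converge everywhere, as the Laplace distribution with characteristic function $1/(1+t^2)$ shows. One must therefore continue it along the line, and then invoke Fourier uniqueness. Other proofs use holomorphic functions of several variables \cite{DLY} or quasi-analyticity \cite{deJeu}.

The cosine trick has recognizable relatives. The induction in \eqref{claim} plays the role of the stepwise continuation. The limit of $\cos^m(u/\sqrt m)$ is the computation behind the central limit theorem for random signs. Removing a small gaussian perturbation is the last step in a standard proof of Fourier uniqueness. The gain is that we arrive at this last step directly, without passing to the Fourier transform and back. I have not seen this proof of Lemma \ref{lem:cos} elsewhere, although an argument this elementary may have been noticed before.

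Finally, no proof of Theorem \ref{thm:main} can bypass moment determinacy altogether, because part b) already implies Lemma \ref{lem:cos} on the line. Indeed, let $\mu_1$ and $\mu_2$ be subexponential laws on $\R$ with the same moments. The average of $\mu_1$ and the reflection of $\mu_2$ has vanishing odd moments, so it attains equality in \eqref{min} for all $k$, and is symmetric by b). Equivalently, $\mu_1-\mu_2$ is symmetric about $0$. Translating both laws shows that it is symmetric about every point. It is thus a translation invariant finite signed measure, and so is zero.

\end{document}
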